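# Nearly Instance-Optimal Parallel Acyclic Joins, Relative to Low-Replication and HyperCube Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

In the massively parallel computation (MPC) model, instance-optimal algorithms are known for r-hierarchical joins. For other acyclic joins, the known load bounds depend on sizes and degrees. They can exceed the optimal load of an instance by a polynomial factor, because these statistics do not reveal how well the data can be partitioned.

We show that a good partition can be found while the join is computed. Let IN be the input size and $p$ the number of servers. For every acyclic join and every $\epsilon>0$, there are $\delta=\Omega(\epsilon^2)$ and a randomized constant-round algorithm whose load on every instance is, with high probability, $O(\mathrm{IN}^{\epsilon}(\mathrm{IN}/p+L))$. Here $L$ is the least load of a plan made of $\mathrm{IN}^{\delta}$ HyperCube distributions whose coordinates are chosen with full knowledge of the instance. In particular, the algorithm is within a factor $O(\mathrm{IN}^{\epsilon})$ of every constant-round tuple-based algorithm that sends each tuple to at most $\mathrm{IN}^{\delta}$ servers, even one designed for that instance alone.

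Some such restriction appears necessary. Under the planted dense subgraph conjecture, constant-round tuple-based algorithms with polynomial-time local computation need $\delta=O(\epsilon)$ on every acyclic join that is not r-hierarchical.

## 1 Introduction

We consider a natural join $\mathcal Q$ with attribute set $\mathcal V$ and distinct relation schemas $e_1,\dots,e_m\subseteq\mathcal V$. An instance $\mathcal R$ supplies a relation $R_i$ over each $e_i$. It has IN tuples and OUT join results, and the size of $\mathcal Q$ is a constant.

The join is *acyclic* if its relations can be arranged in a *join tree*, in which the relations containing any one attribute are connected. We fix one join tree throughout. The *key* of a tuple of $R_i$ toward a tree neighbor $j$ is its projection on $e_i\cap e_j$. A tuple that is in no join result is *dangling*.

### 1.1 The model of computation

We use the MPC model as in Hu and Yi [16]. The input starts evenly spread over $p$ servers, which alternate between communication and local computation. The *load* is the largest number of words that a server receives in one round. Outgoing messages are not restricted. A word is a tuple or an $O(\log \mathrm{IN})$-bit integer, and $\mathrm{IN}\ge p^{1+\epsilon_0}$ for a constant $\epsilon_0>0$.

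A server *sees* a tuple if it holds a copy at some time. An algorithm is *tuple-based* if every join result is emitted by a server that sees all of its tuples. Its *replication* is the largest number of servers that see one tuple. The notation $\tilde O$ hides factors polylogarithmic in IN.

### 1.2 Instance optimality beyond r-hierarchical joins

Delete every schema that is contained in another. The join is *r-hierarchical* if, afterwards, the sets of relations containing any two attributes are nested or disjoint. For a set $S$ of relations, let $\mathcal Q(\mathcal R,S)$ be the projection of the join results on the attributes of $S$. Hu and Yi [16] show that constant-round tuple-based algorithms need load $\Omega(L_{\rm instance})$, where

$$L_{\rm instance}=\max_S\big(|\mathcal Q(\mathcal R,S)|/p\big)^{1/|S|}.$$

They attain $O(\mathrm{IN}/p+L_{\rm instance})$ on r-hierarchical joins and prove that this bound is unattainable on every other acyclic join. For those joins they give load $O(\mathrm{IN}/p+\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}/p)$. They leave open whether an algorithm can be instance-optimal with respect to some higher bound.

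An example shows what such an algorithm has to do. Their hard instance for the line-3 join $R_1(A,B)\Join R_2(B,C)\Join R_3(C,D)$ has a random $R_2$ and degrees about $\sqrt p$ on $B$ and $C$. It needs load $\tilde\Omega(\mathrm{IN}/\sqrt p)$.

Now let $\mathrm{IN}\ge p^3$, and take $p$ disjoint instances of this kind, each with $\mathrm{IN}/p$ tuples. Connect them by adding to $R_2$ a random perfect matching between the values of $B$ and $C$. The sizes and degrees are the same as before, up to constants. Yet load $O(\mathrm{IN}/p)$ now suffices: each server takes one of the small instances, the matching edges at its $B$-values, and the $R_3$-tuples that these edges join with. To benefit, an algorithm must discover a partition that no attribute records.

### 1.3 Cubes and plans

Instance optimality was originally defined relative to a class of algorithms [10]. We use the following class, in which relations are identified with their indices. A **cube** consists of three things.

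1. There is a positive integer *share* $p_S$ for each nonempty $S\subseteq[m]$, with $\prod_S p_S\le p$. Each *cell* of the grid $\prod_S[p_S]$ has its own server.
2. Some tuples are *selected*. A selected tuple of $R_i$ has a *coordinate* in $[p_S]$ for every $S\ni i$. These coordinates form its *address*.
3. Some relations have a *leader*, which is a neighbor in the join tree. No two relations lead each other.

A cell receives the selected tuples of $R_i$ whose address agrees with it. If $i$ has a leader, the cell receives only those that join with a leader tuple it has received. The cube *covers* a join result if all its tuples are selected and they agree in every dimension $S$. The result then appears in exactly one cell.

The *fan-out* $d_i\ge1$ is the largest number of selected tuples of $R_i$ with the same address and, if $i$ has a leader, the same key toward the leader. Put $c_i=d_ic_j$ if $j$ leads $i$, and $c_i=d_i$ if $i$ has no leader. A cell receives at most $c_i$ tuples of $R_i$, and the *load* of the cube is $\max_i c_i$.

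Hash joins, broadcast joins and the HyperCube algorithm [1] are cubes whose coordinates are hash values. Leaders express lookups and pairwise joins. In a general cube, the selection and the coordinates may depend arbitrarily on the entire instance.

A **plan of rank $r$** is a family of at most $r$ cubes that together cover all join results. We write $L_r(p,\mathcal R)$ for the least $L$ such that some plan of rank $r$ uses only cubes of load at most $L$. (This $r$ is unrelated to the letter in "r-hierarchical".)

### 1.4 Our results

| Joins | Compared with | Ratio in $O(1)$ rounds | Reference |
|---|---|---|---|
| r-hierarchical | all tuple-based algorithms | $O(1)$ | [16] |
| all acyclic | plans of rank $\mathrm{IN}^{\alpha}$ | $\mathrm{IN}^{O(\sqrt\alpha)}$ | Theorem 1 |
| all acyclic | tuple-based algorithms of replication $\mathrm{IN}^{\alpha}$ | $\mathrm{IN}^{O(\sqrt\alpha)}$ | Corollary 1 |
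| acyclic, not r-hierarchical | plans of rank $\mathrm{IN}^{\alpha}$ | at least $\mathrm{IN}^{\Omega(\alpha)}$ | Theorem 2 |

*Table 1: Summary of results, for constant $0<\alpha<1$. All loads include the term $\mathrm{IN}/p$. The last row assumes Conjecture 1 and concerns tuple-based algorithms with polynomial-time local computation.*

**Upper bound.** For every acyclic join and constant $\alpha$, we give a randomized constant-round algorithm with polynomial-time local computation. With high probability its load is

$$\mathrm{IN}^{O(\sqrt\alpha)}\cdot\Big(\frac{\mathrm{IN}}p+L_{\mathrm{IN}^\alpha}(p,\mathcal R)\Big).$$

The constant in the exponent depends only on the query, so the ratio can be made $\mathrm{IN}^\epsilon$ for any $\epsilon>0$. This is meaningful when $p\ge\mathrm{IN}^{\Omega(1)}$. Against plans of polylogarithmic rank, the ratio is $\mathrm{IN}^{o(1)}$ in $O(\log^{3/2}\mathrm{IN})$ rounds.

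Low-rank plans are a strong benchmark. In Section 3 we show that they simulate every algorithm of low replication, and that they attain both load bounds of [16] quoted above, up to polylogarithmic factors. A single algorithm therefore meets both bounds up to $\mathrm{IN}^\epsilon$, and also solves the example above with load $O(\mathrm{IN}^{1+\epsilon}/p)$.

The algorithm has two ingredients. First, short random walks through partial join results produce labels that can replace the unknown coordinates of any cube, on a noticeable fraction of the results it covers (Section 4). Second, we add one relation at a time, so that the results still to be covered can always be sampled, however rare they become (Section 5).

**Lower bound.** We do not obtain instance optimality against unrestricted algorithms. Section 6 shows that, under the planted dense subgraph conjecture and with polynomial-time local computation, the ratio must grow polynomially with the rank. The gap between the exponents $\alpha$ and $\sqrt\alpha$ remains open.

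### 1.5 Other related results

Worst-case optimal algorithms for acyclic joins were given by Hu [13] and by Hu and Tao [14]. The best worst-case bound we know for general joins is that of Frisk, Fan and Koutris [11]. Degree-sensitive algorithms appear in [5, 17]. These bounds are expressed through sizes and degrees, so they do not separate the two instances of Section 1.2. For the line-3 join, choosing a distribution is closely related to balanced edge partitioning [8].

Finding clusters by random walks goes back at least to Spielman and Teng [18]. Our choice of the walk length follows the pigeonhole argument of Arora, Barak and Steurer [3], and the resulting trade-off resembles that of sparse covers [4]. We use entropy increments, as in Benjamini et al. [6], in place of the $\ell_2$ norm. This controls all tuples of a join result simultaneously. The decomposition in Lemma 2 is of a standard kind [2], and Lemma 7 is the usual analysis of HyperCube under degree bounds [5].

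## 2 MPC Primitives

From now on we write $N=\mathrm{IN}$. Logarithms are to base 2. All the primitives below take $O(1)$ rounds.

**Standard primitives [12, 15].** Sorting, prefix sums, sum-by-key, multi-numbering and multi-search on $Y$ records have load $O((N+Y)/p)$. Semijoins remove all dangling tuples with load $O(N/p)$ [16, 19].

**Executing a cube.** Suppose the tuples know their addresses in a cube of load $L$. Number the selected tuples within each class of equal address and key toward the leader. Process leaders before their followers. Each cell requests the numbers $1,\dots,d_i$ from every class that it needs. This makes at most $c_i$ requests per cell, so multi-search fills all cells with load $O(N/p+L)$.

**Sampling from an implicit set.** Let $H$ be a set of *rows*, each consisting of $O(1)$ *items*. Suppose that every row has one owning server, that a server can enumerate its rows locally, and that its rows mention at most $X$ items. Let $\deg_H(v)$ be the number of rows containing $v$. Sum-by-key on the local degrees computes all degrees with load $O(X+N/p)$.

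We can also answer $Y$ requests of the form "draw a uniform row containing $v$", independently, with load $O(X+(N+Y)/p)$. Each request chooses an owner with probability proportional to the local degree of $v$, using prefix sums and multi-search. An owner is told only the number of requests for each of its items. It draws the rows and sends them out, evenly spread over the servers. Multi-numbering and sorting then match rows to requests.

## 3 The Power of Low-Rank Plans

### 3.1 Algorithms of low replication

**Lemma 1.** *Suppose a tuple-based algorithm computes the join on $\mathcal R$, every server sees at most $L$ tuples, and every tuple of a relation with more than $L$ tuples is seen by at most $\Delta$ servers. Then $L_r(p,\mathcal R)\le L$ for $r=\lceil\Delta^m(m\ln N+1)\rceil$.*

*Proof.* Let $S$ be the set of relations with more than $L$ tuples. If $S$ is empty, one cell suffices. Otherwise set $p_S=p$, select all tuples, and use no leaders. Each tuple of a relation in $S$ takes as its coordinate a uniformly random server that sees it.

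This cube has load at most $L$ and covers each result with probability at least $\Delta^{-m}$. There are at most $N^m$ results. Hence $r$ independent such cubes leave fewer than one result uncovered in expectation. ∎

### 3.2 The bounds of Hu and Yi

Call a sub-instance *regular* if it has no dangling tuples and the following holds for all $Y\subseteq X\subseteq e_i$: the tuples of $\pi_YR_i$ all have the same number of extensions in $\pi_XR_i$, up to a polylogarithmic factor.

**Lemma 2.** *There are $\log^{O(1)}N$ regular sub-instances that together contain every join result.*

*Proof.* Let $F$ be the set of results not yet contained. For a tuple $x$ over an attribute set $X$, let $\deg(x)$ count the results of $F$ that project to $x$. By pigeonhole, we can keep a fraction $\gamma=1/\log^{O(1)}N$ of $F$ on which, for each $X$, these degrees lie in one range $[D_X,2D_X)$.

Then repeatedly discard the results through any $x$ that retains fewer than $\gamma\deg(x)/2^{|\mathcal V|+1}$ of them. For each $X$ the degrees sum to $|F|$, so at most $\gamma|F|/2$ results are lost. The tuples of the surviving results form a regular sub-instance, since each $Y$-tuple has $D_Y/D_X$ extensions up to a polylogarithmic factor. Repeat this $O(\gamma^{-1}\log N)$ times. ∎

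**Lemma 3.** *For some $r=\log^{O(1)}N$, every acyclic join has $L_r=\tilde O(1+\sqrt{N\cdot\mathrm{OUT}}/p)$, and every r-hierarchical join has $L_r=\tilde O(1+L_{\rm instance})$.*

*Proof.* We give one cube for each regular sub-instance and suppress polylogarithmic factors. The cube may use $\tilde O(p)$ cells, because halving a share at most doubles the fan-outs. The case $m=1$ is trivial.

**Case (1): Acyclic joins.** Let $Z=\sqrt{N\cdot\mathrm{OUT}}$ and $L=1+Z/p$. If a tree edge has $n$ distinct keys, the join sizes of its two sides multiply to at most $n\cdot\mathrm{OUT}\le Z^2$. Direct each edge away from its smaller side, and let $a$ be a sink. Every branch at $a$ then has join size at most $Z$.

Let $\tau_1\ge\tau_2\ge\cdots$ be the numbers of ways to extend a tuple of $R_a$ into the branches, with $\tau_2=1$ if there is only one branch. Since $|R_a|\tau_2^2\le\mathrm{OUT}$, we have $|R_a|\tau_2\le Z$. Let $b$ be the neighbor of $a$ in the first branch, and let $n$ be the number of keys between them. Then $n\tau_1\le Z$.

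Relations $a$ and $b$ have no leader, and every other relation is led by its neighbor toward them. Spread the keys evenly over the dimension $\{a,b\}$, with share $\min\{n,p\}$. A share of $q=\max\{1,p/n\}$ remains. Any part of it can be spent on the singleton dimensions of one side. This divides the product of that side's fan-outs by the amount spent, until the product reaches 1.

- If $\tau_1\le L$, spend $q$ on $\{a\}$. The two sides have loads at most $\max\{1,|R_a|/p\}\tau_2$ and $\max\{1,n/p\}\tau_1$. Both are at most $L$.
- If $\tau_1>L$, then $n\le p$ and $\tau_1/L\le q$. Spend $\tau_1/L$ on the side of $b$, whose load becomes at most $L$. Spend the rest on the side of $a$, whose fan-outs multiply to at most $\mathrm{OUT}/(n\tau_1)$. Its load becomes at most $\max\{1,\mathrm{OUT}/(pL)\}\le L$.

**Case (2): r-hierarchical joins.** Let $L=1+L_{\rm instance}$. A schema contained in another is contained in a tree neighbor, which we make its leader, with fan-out 1. The other schemas are the root-to-leaf paths of a forest of attributes, and they get no leader.

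For an attribute $x$, let $D_x$ be the largest number of its values that extend one tuple over its proper ancestors. Working upward, set $b_x=\min\{D_x,L/c\}$. Here $c$ is the largest product of $b$-values on a path strictly below $x$, or 1 at a leaf. Number the extending values consecutively, and use this number modulo $\lceil D_x/b_x\rceil$ as a coordinate shared by the leaderless relations containing $x$. The load is $O(L)$.

It remains to count the cells. Call $x$ *saturated* if $b_xc=L$. In the subtree of an unsaturated attribute, $b_y=D_y$ everywhere. For a saturated $x$, we claim that the product of $D_y/b_y$ over its subtree equals $L^{-|S|}\prod D_y$ for some nonempty set $S$ of leaves, where the last product is over the union of the paths from $x$ to $S$.

If $x$ has saturated children, then $b_x=1$ and we unite their sets. Otherwise we take the leaf of the heaviest path. This proves the claim. Multiplying over the saturated roots, the number of cells is $O(1)$ or $\tilde O(|\mathcal Q(\mathcal R,S)|/L^{|S|})$ for some $S$, and hence $\tilde O(p)$. ∎

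## 4 Recovering Hidden Coordinates

Fix $r$ with $\log N\le r\le N$, and put

$$T=\Big\lceil\sqrt{\log N/\log r}\,\Big\rceil,\qquad \theta=r^{-c_0},$$

where the constant $c_0$ is chosen in Section 5.3. Note that $N^{1/T}\le r^T$.

Let $V_1,\dots,V_k$, with $k\le m$, be disjoint sets containing at most $N$ items in total. Let $H\subseteq V_1\times\dots\times V_k$ be a nonempty set of rows, stored as in the sampling primitive. Fix a set $S\subseteq[k]$ of at least two positions.

For $F\subseteq H$, two items are *$S$-connected in $F$* if they are linked by a chain in which consecutive items occur, at positions of $S$, in a common row of $F$. If every row of $F$ agrees in dimension $S$ of some cube, then $S$-connected items have the same coordinate. We therefore want to label items by other items to which they are $S$-connected, without knowing $F$.

### 4.1 The labeling procedure

One step of the *walk* from an item $v$ draws a uniform row of $H$ containing $v$ and moves to its item at a uniform position of $S$. The transition matrix $P$ is reversible, with stationary distribution $\pi(v)=\deg_H(v)/(|S||H|)$ on the items at positions of $S$. Let $M$ be the least power of two with $M\ge kN/\theta$.

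**Step (1): Seeds.** Choose $\ell\in\{1,\dots,T\}$ and $q\in\{1,2,4,\dots,M\}$ uniformly. Draw $q$ independent *seeds* from $\pi$.

**Step (2): Walks.** From each seed, run $kM/q$ independent walks of length $\ell$. A walk that ends at $v$ is *accepted* with probability $\min\{1,1/(2k^2M\pi(v))\}$.

**Step (3): Labels.** If some walk is accepted at $v$, and all walks accepted at $v$ come from a single seed, then the item of that seed is the label of $v$. Otherwise $v$ has no label.

The procedure uses $O(T)$ rounds, with at most $kM=r^{O(1)}N$ sampling requests in each.

### 4.2 Analysis

Call a nonempty $F\subseteq H$ *dense* if every item $v$ occurring in $F$ satisfies

$$\deg_F(v)\ge\theta\max\{\deg_H(v),\,|H|/N\}.$$

**Lemma 4.** *There is $\eta=r^{-O(T)}$ such that the following holds for every dense $F$. For all but a $2^{-k-1}$ fraction of the rows $t\in F$, with probability at least $\eta$, the items $t_i$ with $i\in S$ all receive the same label, and this label is $S$-connected to them in $F$.*

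*Proof.* Let $P_F$ be the transition matrix of the walk that uses only rows of $F$. By density, $P(v,u)\ge\theta P_F(v,u)$ and $\pi(v)\ge1/M$ for the items of $F$.

**Choosing the length.** For $t\in F$, let $A_\ell(t,\cdot)$ be the distribution obtained by starting at $t_i$, for a uniform $i\in S$, and taking $\ell-1$ steps of $P_F$. Two identities hold:

- $P_F^\ell(v,\cdot)$ is the average of $A_\ell(t,\cdot)$ over the rows $t\in F$ containing $v$.
- $A_{\ell+1}(t,\cdot)$ is the average of $P_F^\ell(t_i,\cdot)$ over $i\in S$.

Let $a_\ell$ and $b_\ell$ be the mean entropies of $A_\ell(t,\cdot)$ and $P_F^\ell(t_i,\cdot)$, for uniform $t\in F$ and $i\in S$. Concavity of entropy gives

$$0\le a_\ell\le b_\ell\le a_{\ell+1}\le\log N.$$

So some $\ell\le T$ has $b_\ell-a_\ell\le(\log N)/T$. Fix this $\ell$.

Draw $t$ uniformly from $F$ and $z$ from $A_\ell(t,\cdot)$, and put

$$Y_i=\log\frac{A_\ell(t,z)}{P_F^\ell(t_i,z)}.$$

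Given $t_i$, the item $z$ has distribution $P_F^\ell(t_i,\cdot)$. Hence $\sum_{i\in S}\mathbb E Y_i=|S|(b_\ell-a_\ell)$. Also $\mathbb E\max\{-Y_i,0\}\le\mathbb E\,2^{-Y_i}\le1$. Therefore

$$\mathbb E\sum_{i\in S}\max\{Y_i,0\}\le k\Big(1+\frac{\log N}T\Big).$$

Let $\log B$ be $2^{k+3}$ times the right side, so that $B=r^{O(T)}$. By Markov's inequality, $\max_iY_i>\log B$ has probability at most $2^{-k-3}$. For all but a $2^{-k-1}$ fraction of the rows $t$, this event thus has conditional probability at most $1/4$. Fix such a row.

**Choosing the number of seeds.** The items $z$ with $A_\ell(t,z)<\pi(z)/4$ have mass at most $1/4$ under $A_\ell(t,\cdot)$. So at least half of this mass lies on items satisfying

$$\frac14\le\frac{A_\ell(t,z)}{\pi(z)}\le M,\qquad P_F^\ell(t_i,z)\ge \frac{A_\ell(t,z)}B\quad\text{for all }i\in S.$$

For one of the $1+\log M$ values of $q$, those with ratio in $[q/4,q]$ form a set $Z$ of mass at least $1/(2+2\log M)$. Then

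$$q\,\pi(Z)\ge\frac1{2+2\log M}.$$

Every $z\in Z$ is $S$-connected in $F$ to the items $t_i$. By reversibility, it satisfies

$$\frac{P^\ell(z,t_i)}{\pi(t_i)}=\frac{P^\ell(t_i,z)}{\pi(z)}\ge\frac{\theta^Tq}{4B}\qquad\text{for all }i\in S.\tag{1}$$

**The success probability.** Suppose the procedure chooses these $\ell$ and $q$, and consider a seed $z\in Z$. Split its walks into $k$ batches of $M/q$, one for each position. By (1), the expected number of walks of batch $i$ accepted at $t_i$ is at least $\theta^T/(8k^2B)$. The walks are independent, so at least one is accepted there with probability at least $\theta^T/(16k^2B)$. The batches are independent as well.

Every walk from another seed has a stationary endpoint. So the expected number of such walks accepted at $t_i$ is at most $1/(2k)$. With probability at least $1/2$, independently of the seed under consideration, none is accepted at any $t_i$.

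For different seeds, these success events are disjoint. Summing over the $q$ seeds, the success probability is at least

$$\eta=\frac{1}{4T(1+\log M)^2}\Big(\frac{\theta^T}{16k^2B}\Big)^k=r^{-O(T)}.\qquad∎$$

## 5 Acyclic Joins

We first remove the dangling tuples, and stop if nothing remains. Let $L=L_r(p,\mathcal R)$, so that $1\le L\le N$. Order the relations so that every prefix is connected in the join tree, and let $J_k=R_1\Join\dots\Join R_k$. For $k\ge2$, relation $k$ is a leaf of the tree on $[k]$. The *key* of one of its tuples will mean the key toward its only neighbor in that tree.

### 5.1 Adding one relation at a time

Stage $k$ constructs a plan for $J_k$. Stage 1 spreads $R_1$ evenly over the servers. We first check that every stage has a good plan to compete with.

**Lemma 5.** *Each $J_k$ is covered by $r$ cubes on the first $k$ relations, each of load at most $L$.*

*Proof.* The claim holds for $k=m$, and we pass from $k$ to $k-1$. Let $a$ be the neighbor of $k$. For each $t\in R_a$, fix a tuple $\phi(t)\in R_k$ that joins with it.

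In each cube, rename every dimension $S\ni k$ as $(S\setminus\{k\})\cup\{a\}$. Merge dimensions with the same name by taking their product. A tuple $t\in R_a$ stays selected if $t$ and $\phi(t)$ are both selected and agree. It takes the coordinates it lacks from $\phi(t)$. A result of $J_{k-1}$ is now covered whenever its extension by $\phi$ was.

The new address of $t$ determines the old addresses of both $t$ and $\phi(t)$. So no fan-out increases unless $k$ was the leader of $a$. In that case $k$ had no leader. We make $a$ leaderless, and its new fan-out is at most $d_kd_a=c_a$. ∎

Now let $k\ge2$. The items of stage $k$ are the tuples $V_i=R_i$ for $i<k$, and the set $V_k$ of keys of $R_k$. A tuple has *weight* $w=1$. The weight of a key is the number of tuples of $R_k$ that carry it. Each result of $J_{k-1}$, together with the key it determines, is a *row*.

A row is owned by the server on which it appears in the first cube of stage $k-1$ that covers it. A server can recognize its rows after fetching the addresses of its tuples in all those cubes. So the sampling primitive applies, although the rows are never written out.

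Call a dimension $S$ *shared* if $|S|\ge2$. For a position $i$ and a family $\mathcal A$ of shared dimensions containing $i$, put

$$\Pi(i,\mathcal A)=\prod_{S\ni i,\ S\notin\mathcal A}p_S .$$

**Lemma 6.** *The rows can be divided into at most $r^2$ classes. Each class has a cube from Lemma 5 and an assignment of shared coordinates to the items of its rows, such that:*

1. *every row of the class agrees in every shared dimension;*
2. *for all $i$ and $\mathcal A$, the items of the class in $V_i$ with given coordinates on $\mathcal A$, and a given key toward the leader if $i$ has one, have total weight at most $r\,d_i\,\Pi(i,\mathcal A)$.*

*Proof.* A row with key $v$ has $w(v)$ extensions in $J_k$, and one cube covers at least $w(v)/r$ of them. Their $R_k$-tuples have the same shared coordinates, because these agree with the rest of the row.

In a given cube, call a vector of shared coordinates *popular* for $v$ if at least $w(v)/r$ selected tuples with key $v$ have it. There are at most $r$ popular vectors, and we number them. Classify each row by its cube and the number of its popular vector. Within a class, tuples keep their coordinates and each key takes its popular vector of that number. This gives (1).

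By the definition of fan-out, at most $d_i\Pi(i,\mathcal A)$ selected tuples meet the conditions in (2). Each key $v$ accounts for at least $w(v)/r$ of them, which gives (2). ∎

### 5.2 Algorithm

The cubes built in stage $k$ treat all tuples with the same key alike, except in the dimension $\{k\}$. Such a cube covers either all extensions of a row or none, so we may speak of covering rows. Let $H$ be the set of rows not yet covered.

The algorithm keeps an estimate $\Lambda$ of $L$, initially 1. It uses a slack factor $\sigma=r^{O(T)}$, which is fixed in the analysis. One *trial* builds one cube in four steps.

**Step (1): Labeling.** Run the labeling procedure on $H$, independently for every shared dimension $S$.

**Step (2): Guessing.** Choose the following uniformly among all possibilities:

- leaders, and powers of two $d_i\le2N$, that give load at most $2^m\Lambda$;
- shares $p_S$ that are powers of two and have product at most $p$;
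- a power of two $\omega_i\in[N^{-m}/2,N]$ for each position $i$.

There are $\log^{O(1)}N$ possibilities.

**Step (3): Selecting.** An item $v\in V_i$ is a *candidate* if it has a label for every shared $S\ni i$ and $\omega_i\le w(v)/\deg_H(v)<2\omega_i$. Its *$\mathcal A$-group* consists of the candidates in $V_i$ with the same labels on $\mathcal A$, and the same key toward the leader if $i$ has one. Select a candidate if, for every $\mathcal A$, its $\mathcal A$-group has weight at most $\sigma d_i\Pi(i,\mathcal A)$. Selecting a key selects all its tuples.

**Step (4): Hashing.** For each shared $S$, map the labels independently and uniformly to $[p_S]$. Give each selected tuple of $R_i$ an independent uniform coordinate in dimension $\{i\}$.

A *phase* runs $r^{O(T)}$ independent trials in parallel. The owners then fetch the new coordinates of their items and remove the covered rows from $H$. If $|H|$ has not dropped by a factor of $r$, we multiply $\Lambda$ by $r$.

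When $H$ is empty, we execute the cubes of the stage and start the next one. After stage $m$, each result is emitted in the first cube that covers it.

### 5.3 Analysis

**Lemma 7.** *With high probability, the cube built by a trial has load $r^{O(T)}\Lambda$.*

*Proof.* Fix $i$, and fix a key toward its leader if it has one. Regard each tuple as its own label in dimension $\{i\}$. By Step (3), if we fix the labels in any set of dimensions, the number of matching selected tuples is at most $\sigma d_i$ times the product of the shares of the remaining dimensions containing $i$.

Reveal the hash functions one dimension at a time. Suppose a set of tuples has size at most $Yp_S$, and each $S$-label occurs at most $Y$ times in it. By the Chernoff bound, each coordinate then receives $O(Y\log N)$ of these tuples with high probability.

So the bound above persists when we fix coordinates in the revealed dimensions and labels in any of the others, with one factor $O(\log N)$ for each revealed dimension. There are only polynomially many sets to consider. In the end the fan-out is at most $\sigma d_i\log^{O(1)}N$. The load is a product of at most $m$ fan-outs, which proves the lemma. ∎

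**Lemma 8.** *There is $\eta'=r^{-O(T)}$ such that, if $\Lambda\ge L$, fewer than $|H|/r$ rows have probability less than $\eta'$ of being covered by a trial.*

*Proof.* Let $F_0\subseteq H$ be any set with $|F_0|\ge|H|/r$. It suffices to find one row of $F_0$ that is covered with probability at least $\eta'$.

**Passing to a dense set.** Divide $F_0$ by the classes of Lemma 6 and by the dyadic ranges of the $k$ ratios $w(t_i)/\deg_H(t_i)$. Since $r\ge\log N$, the largest part has at least $4k\theta|H|$ rows for a suitable constant $c_0$.

From this part, repeatedly delete all rows through an item that violates the density condition. Each item is used at most once, so at most $\theta(k|H|+|H|)$ rows are deleted. What remains is a dense set $F$ with $|F|\ge\theta|H|$.

Call a row $t\in F$ *faithful* if the event of Lemma 4 occurs for it in every shared dimension. There are fewer than $2^k$ such dimensions, and their labelings are independent. Hence at least half of the rows of $F$ are faithful with probability at least $\eta^{2^k}$. The expected number of faithful rows is at least $2\xi|H|$, where $\xi=\theta\eta^{2^k}/4$.

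Let $p^*_S$ and $d^*_i$ be the parameters of the cube belonging to the class of $F$. Say that Step (2) guesses correctly if it chooses the leaders of this cube, the ratio ranges of $F$, shares $p_S\in(p_S^*/2,p_S^*]$ and fan-outs $d_i\in[d_i^*,2d_i^*)$. This guess is allowed because $\Lambda\ge L$. It has probability $1/\log^{O(1)}N$ and is independent of the labels. We condition on it. All items of faithful rows are then candidates.

**Most faithful rows are selected.** Fix the labels, and put $\xi'=\xi/(k2^{2^k})$. Call a group $G$ *thin* if fewer than $\xi'\sum_{v\in G}\deg_H(v)$ faithful rows have an item in it. For fixed $i$ and $\mathcal A$, the groups are disjoint and their degrees sum to at most $|H|$. So at most $\xi|H|$ faithful rows meet a thin group.

Let $G\subseteq V_i$ be an $\mathcal A$-group that is not thin, and let $G'\subseteq G$ consist of its items that occur in faithful rows. Then $G'$ carries at least a $\xi'$ fraction of the degree of $G$. Weights of candidates are proportional to degrees within a factor of 2, so

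$$w(G)\le 2w(G')/\xi'.$$

For each $S\in\mathcal A$, the items of $G'$ have a common label and are $S$-connected to it in $F$. By Lemma 6(1), they have the same coordinate in dimension $S$. Lemma 6(2) now gives

$$w(G')\le 2^{2^k}r\,d_i\,\Pi(i,\mathcal A),$$

where $d_i$ and $\Pi$ refer to the guessed parameters. With $\sigma=2^{2^k+1}r/\xi'$, the group $G$ passes the test of Step (3).

Thus a faithful row that meets no thin group has all its items selected. Its labels agree, so its hashed coordinates agree and it is covered. The expected number of such rows is at least $\xi|H|$. Some row of $F_0$ is therefore covered with probability at least $\eta'=\xi/\log^{O(1)}N$. ∎

Let a phase consist of $\lceil(m+3)\ln N/\eta'\rceil$ trials. Once $\Lambda\ge L$, Lemma 8 shows that every phase divides $|H|$ by at least $r$, with high probability. Consequently $\Lambda\le rL$ throughout. Since $L\le N$ and $|H|\le N^m$, there are $O(\log_rN)=O(T^2)$ phases, each of $O(T)$ rounds.

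Each stage builds $r^{O(T)}$ cubes. By Lemma 7, a server holds $r^{O(T)}(N/p+L)$ tuples, and it fetches $r^{O(T)}$ words for each. The walks, group weights and hash values take $r^{O(T)}N$ records in total. Local computation consists of the primitives and of enumerating local joins, so it takes polynomial time. We have proved the following.

**Theorem 1.** *Let $\mathcal Q$ be an acyclic join, let $\log\mathrm{IN}\le r\le\mathrm{IN}$, and let $T=\lceil\sqrt{\log\mathrm{IN}/\log r}\,\rceil$. There is a randomized tuple-based algorithm with polynomial-time local computation that emits every join result exactly once. On every instance $\mathcal R$, with high probability, it uses $O(T^3)$ rounds and has load*

$$r^{O(T)}\Big(\frac{\mathrm{IN}}p+L_r(p,\mathcal R)\Big).$$

*The constant in the exponent depends only on $\mathcal Q$. For $r=\mathrm{IN}^\alpha$ with constant $\alpha$, the number of rounds is constant and the factor is $\mathrm{IN}^{O(\sqrt\alpha)}$.*

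Taking $\alpha$ to be a small multiple of $\epsilon^2$ and applying Lemma 1 gives a statement that does not mention cubes.

**Corollary 1.** *For every acyclic join and every $0<\epsilon<1$, there are $\delta=\Omega(\epsilon^2)$ and a randomized constant-round algorithm with the following property. If any constant-round tuple-based algorithm computes the join on $\mathcal R$ with load $L\ge\mathrm{IN}/p$ and replication at most $\mathrm{IN}^\delta$, then ours has load $O(\mathrm{IN}^\epsilon L)$ on $\mathcal R$ with high probability.*

## 6 A Conditional Lower Bound

We use a special case of the planted dense subgraph conjecture. The conjecture originates in Bhaskara et al. [7] and is supported by low-degree lower bounds [9].

Let $s=\lfloor n^{1/8}\rfloor$. A *planted copy* is a random graph $G(s,s^{\beta/2-1})$ placed on a uniformly random $s$-subset of $[n]$.

**Conjecture 1.** *For every constant $0<\beta<1/2$, no randomized polynomial-time algorithm distinguishes, with constant advantage for all large $n$, between $G(n,n^{\beta-1})$ and its union with an independent planted copy.*

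**Theorem 2.** *Assume Conjecture 1. For every acyclic join that is not r-hierarchical, there is $c>0$ such that the following holds for all constants $0<\alpha<1$. No constant-round tuple-based algorithm with polynomial-time local computation computes the join with load*

$$O\big(\mathrm{IN}^{c\alpha}(\mathrm{IN}/p+L_{\mathrm{IN}^\alpha}(p,\mathcal R))\big),$$

*with probability at least $9/10$, on every instance with $\mathrm{IN}\ge p^{9/8}$.*

*Proof.* Put $\beta=\alpha/(64m)$ and $c=1/(4096m)$, and suppose that such an algorithm exists. We turn it into a distinguisher. The idea is to hide the unknown planted copy among many copies of our own.

**The instance.** Given $G$, let $p=\lceil n^{1+\beta}/s\rceil$. Form $G'$ by adding $p-1$ independent planted copies, on sets $C_2,\dots,C_p$. In the planted case, let $C_1$ be the set of the original copy.

With $\tau=\lceil n^{2\beta}\rceil$, define a line-3 instance by

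$$R_1=\{((v,a),v)\},\qquad R_2=\{(u,v):uv\in G'\},\qquad R_3=\{(v,(v,a))\},$$

where $v\in[n]$ and $a\in[\tau]$.

By [16, Lemma 2], an acyclic join that is not r-hierarchical has attributes $x_1,\dots,x_4$ such that exactly the consecutive pairs occur together in a relation. As in [16], we place the line-3 instance on these attributes and give every other attribute a single value. Each relation becomes a copy of some $R_i$, the domain of some $x_i$, or a single tuple.

In the planted case, the following hold with high probability:

- every vertex lies in $O(n^\beta)$ sets $C_i$ and has $O(n^\beta)$ edges from $G(n,n^{\beta-1})$;
- every planted copy has maximum degree $O(s^{\beta/2})$ and $\Theta(s^{1+\beta/2})$ edges.

Then $\mathrm{IN}=\Theta(n\tau)$, which is at least $p^{9/8}$.

Give server $j$ the edges of copy $j$ and $O(s)$ edges of $G(n,n^{\beta-1})$, together with all tuples of the results through these edges. Each server sees $O(s\tau)$ tuples. Outside the single-tuple relations, each tuple is seen by $O(n^\beta)$ servers. Lemma 1 gives $L_{\mathrm{IN}^\alpha}=O(s\tau)$. So when the assumed algorithm succeeds, each server sees $O(Ks\tau)\le n^{1/4}$ tuples, where $K=n^{\beta/32}$.

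**The test.** Simulate the algorithm. Let $U_j(a)$ be the set of $v$ such that server $j$ sees the $R_1$-tuple or the $R_3$-tuple of $(v,a)$. Choose $a$ to minimize $\sum_j|U_j(a)|$, and write $U_j=U_j(a)$.

Answer "planted" if, for some $j$ with $|U_j|\le n^{1/4}$, the graph $G[U_j]$ has a subgraph of minimum degree at least 4. This can be checked by repeatedly deleting vertices of smaller degree.

**The unplanted case.** The expected number of sets of $u\le n^{1/4}$ vertices that span at least $2u$ edges of $G$ is at most

$$\sum_{u\le n^{1/4}} n^u\,(u\,n^{\beta-1})^{2u}\le\sum_{u\ge1}n^{(2\beta-1/2)u}=o(1).$$

So the test answers "planted" with probability $o(1)$.

**The planted case.** For a set $U$ of $u\le n^{1/4}$ vertices, let $X_i(U)=|U\cap C_i|$ if this number is at least 2, and let $X_i(U)=0$ otherwise. With $z=n^{1/8}$,

$$\mathbb E\,z^{X_i(U)}\le1+\sum_{x\ge2}(zus/n)^x\le1+2/n.$$

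The sets $C_i$ are independent and $p=o(n)$. Hence $\sum_iX_i(U)>16u$ has probability at most $2n^{-2u}$. By a union bound, with probability $1-o(1)$ we have $\sum_iX_i(U)\le16|U|$ for all such $U$.

When the algorithm succeeds, the choice of $a$ gives $\sum_j|U_j|=O(Kps)$. Therefore the numbers $Y_i=\sum_jX_i(U_j)$ have average $O(Ks)$. The algorithm sees only $G'$, in which the $p$ copies are exchangeable. So with probability at least $9/20-o(1)$, it succeeds and $Y_1=O(Ks)$.

For every edge $uv$, some server emits the result $((u,a),u,v,(v,a))$. Thus every edge of the original copy lies inside a set $U_j\cap C_1$ of size at least 2. These sets have total size $Y_1$, so one of them spans $\Omega(s^{\beta/2}/K)=\Omega(n^{\beta/32})$ edges of $G$ per vertex. It contains a subgraph of minimum degree at least 4, and the test answers "planted". This contradicts Conjecture 1. ∎

**Remark.** For $r=\mathrm{IN}^{o(1)}$, the algorithm of Theorem 1 itself produces a plan of rank $\mathrm{IN}^{o(1)}$. In polylogarithmically many rounds, it is therefore instance-optimal up to $\mathrm{IN}^{o(1)}$ against plans of any prescribed subpolynomial rank, and it stays within that kind of plan. Under its assumptions, Theorem 2 shows that constant-round algorithms cannot keep the ratio subpolynomial once the rank is polynomial.
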